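# Random search for constrained Markov decision processes with a superpolynomial rate at fixed tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a search with polynomial work per iteration can improve a feasible stationary non-randomized policy in a finite constrained Markov decision process with one constraint. Progress is measured by the probability that a newly sampled policy is feasible and beats the $k$th iterate by more than $\tau$. Pure random search guarantees $1/(k+1)$. For rewards in $[0,1]$, fixed discount factors, boundedly many actions, fixed $\tau>0$ and a product sampling distribution, we obtain $O(k^{-s})$ for every $s$. The constant does not depend on the number of states, and the constraint is met exactly. The proof is a reduction to 3-SAT and uses the subexponential 3-SAT algorithms announced in 2026. For distinct discount factors and small $\tau$, the rate is nearly optimal under the randomized Satisfiability Hypothesis. In that case, unless NP = RP, no instance-independent exponential rate is possible, and the exponent $1$ is optimal for general sampling distributions.

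*Keywords:* Markov decision processes; Random search; Convergence rate; Constrained optimization

## 1. Introduction

Let a finite constrained Markov decision process (CMDP; see Altman (1999)) be given by a state set $X$, action sets $A(x)$, transition probabilities $P^a_{xy}$, rewards $R(x,a)\in[0,1]$, costs $D(x,a)$ of arbitrary sign and size, and an initial distribution $\delta$. Write $\Pi$ for the set of stationary non-randomized policies. For $\pi\in\Pi$ and discount factors $\gamma,\beta\in(0,1)$, put

$$V^\pi(x)=E_x\sum_{t\ge0}\gamma^tR(X_t,\pi(X_t)),\qquad J^\pi(x)=E_x\sum_{t\ge0}\beta^tD(X_t,\pi(X_t)).$$

For a function $w$ on $X$, let $w_\delta=\sum_x\delta(x)w(x)$. Given a budget $\kappa_\delta$, the goal is to maximize $V^\pi_\delta$ over the feasible set $\Pi_f=\{\pi:J^\pi_\delta\le\kappa_\delta\}$, which is assumed nonempty. All data are rational, with total encoding length $L$.

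Feinberg (2000) proved that this problem is NP-hard. The exact methods of Dolgov and Durfee (2005) and Chang (2014) come with only exponential worst-case bounds. McMahan (2024) gave a fully polynomial approximation scheme for non-randomized policies over a finite horizon, but those policies depend on the history and so lie outside $\Pi$.

Chang (2015) proposed drawing $N$ policies per iteration from a distribution $d$ on $\Pi$ and improving the feasible ones. He measured progress by the probability that a further sample beats the current policy, and stated the rate $O(N^{-k})$. This measure is close to the domination ratio of combinatorial optimization (Alon, Gutin, & Krivelevich, 2004). We ask which rates any efficient search can guarantee uniformly over instances.

A *search algorithm* reads the CMDP, may draw samples from $d$, and holds a feasible policy $\pi_k^*$ after iteration $k\ge1$. Each iteration takes at most $p(L)$ steps, for a polynomial $p$. Exact draws from explicitly given rational distributions are allowed. For $\tau\ge0$ and a policy $\pi$ drawn from $d$ independently of the search, define

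$$q_\tau(k)=\Pr\{\pi\in\Pi_f,\ V^\pi_\delta>V^{\pi_k^*}_\delta+\tau\}.$$

Dividing by $d(\Pi_f)$ gives the version conditioned on feasibility. Keeping the best feasible one of $k$ samples achieves $q_0(k)\le1/(k+1)$, by exchangeability.

Our main result, Theorem 2, concerns *product* distributions, under which actions at different states are independent. The uniform distribution is an example. For fixed $\gamma$, $\beta$, $\tau>0$ and a fixed bound on $|A(x)|$, one algorithm achieves $q_\tau(k)=O(k^{-s})$ for every $s$, uniformly over instances. Under the same assumptions, an exactly feasible policy within $\tau$ of the optimum can be found in randomized time $2^{o(|X|)}\mathrm{poly}(L)$. For $\gamma\ne\beta$, we know of no earlier subexponential bound and no earlier uniform rate with exponent above $1$.

Theorem 3 shows that little more is possible when $\gamma\ne\beta$ and $\tau$ is small. Unless NP = RP, the product assumption cannot be dropped, and the constant in a bound $O(N^{-k})$ cannot be polynomial in $L$. A rate $\exp(-(\ln k)^{1+\eta})$ would already contradict the randomized form of the Satisfiability Hypothesis of Stearns and Hunt (1990).

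Theorem 2 uses as a black box the recent subexponential algorithms for 3-SAT, which refute the Exponential Time Hypothesis and are at present available as preprints. They do not apply directly. The transition table may be dense, the budget must hold exactly, and $|X|$ may be far larger than $\ln k$. We therefore replace the constraint by a bounded penalty, and approximate the penalized value by an average of functions of a few actions each. Reaching $q_\tau=O(e^{-\ell})$ then requires optimizing only $O(\ell)$ actions. Theorem 4 gives a weaker, explicit rate that needs no satisfiability algorithm.

## 2. Feasibility repair

In Sections 2–4, fix $\gamma$, $\beta$, $\tau>0$ and $m\ge2$, and assume $|A(x)|\le m$. Constants may depend on these four quantities only, and the degrees of polynomial time bounds are absolute. Choose $\epsilon\le\tau/12$ to be the reciprocal of a positive integer. Choose positive integers $H,K$ and define $\theta$ so that

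$$\gamma^H\le\epsilon(1-\gamma),\qquad K\ge\frac1{(1-\gamma)(1-\beta)\beta^H},\qquad\theta=\frac{\epsilon(1-\beta)}K.$$

With $X_0$ drawn from $\delta$, the occupation measure of $\phi\in\Pi$ is

$$\mu^\phi(x,a)=(1-\beta)\sum_{t\ge0}\beta^t\Pr{}^\phi\{X_t=x,\ \phi(X_t)=a\}.$$

The convex hull $\mathcal M$ of these measures is the set of $\mu\ge0$ satisfying

$$\sum_a\mu(y,a)=(1-\beta)\delta(y)+\beta\sum_{x,a}\mu(x,a)P^a_{xy},\qquad y\in X \tag{1}$$

(Altman, 1999, Chapter 3). Write $\langle\mu,g\rangle=\sum_{x,a}\mu(x,a)g(x,a)$, so that $\langle\mu^\phi,D\rangle=(1-\beta)J^\phi_\delta$.

Call the CMDP *diffuse* if $\mu^\phi(x,\phi(x))\le\theta$ for every $\phi$ and every $x$ with $|A(x)|>1$.

**Lemma 1.** *One can find in polynomial time a set $Z\subseteq X$ of at most constant size such that fixing the actions on $Z$, in any way, gives a diffuse CMDP.*

**Proof.** Choose a constant $h$ with $\beta^h\le\theta/2$. Let $Q_{xy}=\sum_aP^a_{xy}$ and $\nu=\sum_{t<h}\delta Q^t$. Since $\Pr^\phi\{X_t=x\}\le(\delta Q^t)(x)$, we have $\mu^\phi(x,\phi(x))\le\nu(x)+\theta/2$. The total mass of $\nu$ is at most $hm^h$. Take $Z=\{x:\nu(x)>\theta/2\}$. $\square$

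For any $\pi\in\Pi$, let $I^\pi(x,a)$ be the indicator of $a\ne\pi(x)$, and define

$$\rho(\pi)=\min\{\langle\mu,I^\pi\rangle:\mu\in\mathcal M,\ \langle\mu,D\rangle\le(1-\beta)\kappa_\delta\}, \tag{2}$$

$$F(\pi)=V^\pi_\delta-K\rho(\pi).$$

Thus $\rho(\pi)\in[0,1]$ measures how often a randomized controller must overrule $\pi$ to stay within the budget. The next result shows that it suffices to maximize $F$ with no constraint. Its first step is the classical splitting of an optimal occupation measure into two adjacent policies (see Feinberg and Rothblum (2012)).

**Theorem 1.** *In a diffuse CMDP with $\Pi_f\neq\emptyset$, we have $F(\pi)=V^\pi_\delta$ for $\pi\in\Pi_f$. From any $\pi\in\Pi$, one can compute in polynomial time a policy $\phi\in\Pi_f$ with $V^\phi_\delta\ge F(\pi)-2\epsilon$.*

**Proof.** If $\pi$ is feasible, then $\mu^\pi$ shows that $\rho(\pi)=0$.

For general $\pi$, compute an optimal vertex $\mu$ of the linear program (2). Let $W$ be the set of states to which $\mu$ gives positive mass. By (1), pairs in the support of $\mu$ have all their successors in $W$. If the support had more than $|W|+1$ pairs, some nonzero $v$ supported on it would satisfy the homogeneous form of (1) and $\langle v,D\rangle=0$. This is impossible at a vertex. Hence every state of $W$ has one supported action, except that one state $x_0$ may have two.

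Let $\phi_1,\phi_2$ use supported actions on $W$ and differ exactly at $x_0$. If there is no such state, take $\phi_1=\phi_2$. Any policy whose occupation measure is supported within that of $\mu$ agrees with one of these two on all states it visits. Therefore $\mu$ is a convex combination of $\mu^{\phi_1}$ and $\mu^{\phi_2}$. At least one of the two policies is feasible. Call it $\phi$.

The two chains can be coupled until the first visit $T$ to $x_0$, with $T=\infty$ if there is none. By diffuseness,

$$|\langle\mu^{\phi_1}-\mu^{\phi_2},I^\pi\rangle|\le E\beta^T\le\frac\theta{1-\beta}=\frac\epsilon K.$$

It follows that $\langle\mu^\phi,I^\pi\rangle\le\rho(\pi)+\epsilon/K$.

Now couple $\phi$ and $\pi$ until the first time $T'$ at which their actions differ. Then $(1-\beta)\beta^H\Pr\{T'<H\}\le\langle\mu^\phi,I^\pi\rangle$, and so

$$V^\pi_\delta-V^\phi_\delta\le\frac{\gamma^H+\Pr\{T'<H\}}{1-\gamma}\le\epsilon+K\langle\mu^\phi,I^\pi\rangle\le2\epsilon+K\rho(\pi).\qquad\square$$

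## 3. Local approximation

Although (2) involves the whole CMDP and unbounded costs, $F(\pi)$ can be estimated from a constant number of actions of $\pi$. We dualize (2) and apply the sparse sampling method of Kearns, Mansour, and Ng (2002).

Let $J^*(x)=\min_\phi J^\phi(x)$, which is computable by linear programming, and put

$$D'(x,a)=D(x,a)+\beta\sum_yP^a_{xy}J^*(y)-J^*(x).$$

By the Bellman equation, $D'\ge0$, and each state has an action with $D'=0$. By (1),

$$\langle\mu,D'\rangle=\langle\mu,D\rangle-(1-\beta)J^*_\delta,\qquad\mu\in\mathcal M. \tag{3}$$

**Lemma 2.** *Suppose $\kappa_\delta>J^*_\delta$. There are a constant $r$ and a polynomial-time procedure that generates a random function $f:\Pi\to\epsilon\mathbb Z\cap[-K,K]$ with*

$$|Ef(\pi)-F(\pi)|\le2\epsilon\qquad\text{for all }\pi\in\Pi.$$

*The function depends on the actions at no more than $r$ states. It is given by a list of these states and a table of values.*

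**Proof.** Put $c=D'/((1-\beta)(\kappa_\delta-J^*_\delta))$. By (3), the constraint in (2) reads $\langle\mu,c\rangle\le1$. Linear programming duality gives

$$\rho(\pi)=\max_{\lambda\ge0}\,(U_\lambda(\pi)-\lambda),\qquad U_\lambda(\pi)=\min_{\mu\in\mathcal M}\langle\mu,I^\pi+\lambda c\rangle.$$

Some policy uses only actions with $c=0$, so $0\le U_\lambda\le1$. The maximum is therefore attained in $[0,1]$. Let $\Lambda$ be the set of multiples of $\epsilon/(2K)$ in $[0,1]$. Since $U_\lambda$ is nondecreasing in $\lambda$, rounding a maximizer upward shows that

$$0\le\rho(\pi)-\max_{\lambda\in\Lambda}\,(U_\lambda(\pi)-\lambda)\le\frac\epsilon{2K}. \tag{4}$$

The numbers $U_\lambda(\pi)$ and $(1-\gamma)V^\pi_\delta$ have the form $u_\delta$, where $u$ is the fixed point of, respectively,

$$(\mathcal Tu)(x)=\min_{a\in A(x)}\Big\{(1-\beta)(I^\pi+\lambda c)(x,a)+\beta\sum_yP^a_{xy}u(y)\Big\},$$

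$$(\mathcal Tu)(x)=(1-\gamma)R(x,\pi(x))+\gamma\sum_yP^{\pi(x)}_{xy}u(y).$$

Both operators are contractions with modulus at most $\max(\gamma,\beta)$. Both map $[0,1]^X$ into itself, the first because each state has an action with $c=0$.

Build a random tree, independent of $\pi$, with integer parameters $h$ and $w$. The root has $w$ children of height $h$, labelled by independent draws from $\delta$. A node of height $j\ge1$ and label $x$ has, for each $a\in A(x)$, $w$ children of height $j-1$, labelled by independent draws from $P^a_{x\cdot}$.

Fix $\pi$ and one of the operators. Give value $0$ to nodes of height $0$. Evaluate the other labelled nodes by the formula for $\mathcal T$, replacing each sum over $y$ by the mean value of the corresponding children. All values lie in $[0,1]$.

Let $\xi_j$ be the maximum over $x$ of the expected absolute difference between $(\mathcal T^j0)(x)$ and the value of a node with height $j$ and label $x$. Then $\xi_0=0$ and $\xi_j\le m(\xi_{j-1}+w^{-1/2})$. The mean over the root's children thus estimates $u_\delta$ with expected absolute error at most

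$$\xi=(hm^h+1)w^{-1/2}+\max(\gamma,\beta)^h.$$

Denote the resulting estimates of $V^\pi_\delta$ and $U_\lambda(\pi)$ by $\hat V(\pi)$ and $\hat U_\lambda(\pi)$, and set

$$f_0(\pi)=\hat V(\pi)-K\max_{\lambda\in\Lambda}\,(\hat U_\lambda(\pi)-\lambda)\in[-K,K].$$

By (4), $E|f_0(\pi)-F(\pi)|\le K(|\Lambda|+1)\xi+\epsilon/2$. Choose first $h$ and then $w$ to make this at most $\epsilon$. Obtain $f$ by rounding $f_0$ down to a multiple of $\epsilon$. The tree has at most a constant number $r$ of nodes, and $f$ depends only on the actions at their labels. Its table has at most $m^r$ entries. $\square$

## 4. Random search and its convergence rate

We use the following result of OpenAI (2026) and Claude (2026). Mazor and Pass (2026) gave an elementary proof.

**Fact 1.** *There is an algorithm, possibly randomized with error probability at most $1/3$, that decides satisfiability of 3-CNF formulas with at most $M$ variables and clauses in time $2^{o(M)}$.*

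Consider a diffuse CMDP with $\kappa_\delta>J^*_\delta$, a product distribution $d$, and an integer $\ell\ge1$. Put $M(j)=2K^2\epsilon^{-2}(jm+\ell+1)$. If $z$ assigns actions to the states of a set $Y$, write $(z,\sigma)$ for the policy equal to $z$ on $Y$ and to $\sigma$ elsewhere.

**Procedure Stage($\ell$).**

1. Draw $M(|X|)$ independent functions $f_i$ as in Lemma 2. Let $\omega(x)$ be the fraction of them that list $x$, and set $Y=\{x:\omega(x)>\epsilon^2/(2K^2r\ell)\}$.
2. For $j=1,\dots,M(|Y|)$, draw independently a uniform index $i$ and a policy $\sigma_j$ from $d$. Set $g_j(z)=f_i(z,\sigma_j)$.
3. Find an assignment $\hat z$ on $Y$ that maximizes the mean $\hat G$ of the $g_j$.
4. Draw $\sigma$ from $d$. Return the feasible policy $\phi$ that Theorem 1 produces from $(\hat z,\sigma)$.

**Lemma 3.** *Stage($\ell$) can be run in time $2^{o(\ell)}\mathrm{poly}(L)$ so that, for an independent sample $\pi$ from $d$,*

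$$\Pr\{\pi\in\Pi_f,\ V^\pi_\delta>V^\phi_\delta+\tau\}\le5e^{-\ell}.$$

**Proof.** Steps 1, 2 and 4 take time polynomial in $L$ and $\ell$. Since $\sum_x\omega(x)\le r$, we have $|Y|\le2K^2r^2\ell/\epsilon^2$. Hence both $|Y|$ and $M(|Y|)$ are $O(\ell)$.

For Step 3, encode each action on $Y$ by $\lceil\log_2m\rceil$ bits, letting surplus codes repeat an action. Each $(g_j+K)/\epsilon$ is a bounded nonnegative integer that depends on boundedly many bits, so it has a Boolean circuit of constant size. A balanced tree of adders computes their sum with $O(\sum_{i\ge0}(i+1)\ell2^{-i})=O(\ell)$ gates. Using one variable per gate, the statement that the sum reaches a given threshold becomes a 3-CNF formula with $O(\ell)$ variables and clauses.

Trying the $O(\ell)$ thresholds and then fixing the input bits one at a time finds $\hat z$ with $O(\ell)$ calls to Fact 1. Repeating each call $O(\ell)$ times makes the probability of any error at most $e^{-\ell}$. This proves the time bound.

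Let $\hat F$ be the mean of the $f_i$, and let $G(z)$ be the expectation of $\hat F(z,\sigma)$ over $\sigma$ drawn from $d$. We claim that each of the following fails with probability at most $e^{-\ell}$:

(i) $|\hat F-F|\le3\epsilon$ on all of $\Pi$;

(ii) $|\hat G(z)-G(z)|\le\epsilon$ for all $z$;

(iii) $\hat F(\pi)\le G(\pi|_Y)+\epsilon$;

(iv) $\hat F(\hat z,\sigma)\ge G(\hat z)-\epsilon$.

By Hoeffding's inequality, a mean of $M(j)$ independent variables in $[-K,K]$ deviates from its expectation by more than $\epsilon$ with probability at most $2e^{-jm-\ell-1}$. Lemma 2 and a union bound over at most $m^{|X|}$ policies give (i). Conditional on Step 1, the same argument over at most $m^{|Y|}$ assignments gives (ii).

For (iii), condition on Step 1 and on $\pi|_Y$. For (iv), condition on Steps 1–3. In both cases the actions outside $Y$ remain independent with their original laws, because $d$ is a product distribution. Changing the action at $x$ changes $\hat F$ by at most $2K\omega(x)$, and

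$$\sum_{x\notin Y}(2K\omega(x))^2\le\frac{2\epsilon^2}\ell.$$

McDiarmid's (1989) inequality bounds either one-sided deviation probability by $\exp(-2\epsilon^2/\sum_{x\notin Y}(2K\omega(x))^2)\le e^{-\ell}$. This proves the claim.

Suppose that (i)–(iv) hold, Step 3 is correct, and $\pi$ is feasible. By Theorem 1,

$$\begin{aligned}V^\pi_\delta=F(\pi)&\le G(\pi|_Y)+4\epsilon\le G(\hat z)+6\epsilon\\&\le F(\hat z,\sigma)+10\epsilon\le V^\phi_\delta+12\epsilon\le V^\phi_\delta+\tau.\qquad\square\end{aligned}$$

The full search starts from a minimum-cost policy, which is feasible, and always keeps the best feasible policy found so far. It forms the constantly many diffuse CMDPs of Lemma 1 and computes $J^*$ separately in each.

- If $J^*_\delta>\kappa_\delta$, that CMDP has no feasible policy and is discarded.
- If $J^*_\delta=\kappa_\delta$, then by (3) a policy is feasible exactly when $D'(x,\pi(x))=0$ at every state it visits. Solving the unconstrained reward problem over actions with $D'=0$ gives an optimal feasible policy of that CMDP.
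- All other CMDPs are kept. In round $\ell=1,2,\dots$, the search runs Stage($\ell$) on each of them, overwriting samples from $d$ with the fixed actions on $Z$.

**Theorem 2.** *Fix $\gamma,\beta\in(0,1)$, $m\ge2$ and $\tau>0$. There is a search algorithm with the following property. For every $s>0$ there is a constant $C_s$, depending only on $s,\gamma,\beta,m,\tau$, such that*

$$q_\tau(k)\le C_sk^{-s},\qquad k\ge1,$$

*for every product distribution $d$ and every CMDP with rewards in $[0,1]$, at most $m$ actions per state, and $\Pi_f\ne\emptyset$.*

**Proof.** Condition the new sample $\pi$ on its actions on $Z$. Its conditional law is the product distribution used in the corresponding diffuse CMDP. If that CMDP was discarded or solved exactly, $\pi$ cannot be both feasible and better than the current policy. Otherwise Lemma 3 applies. So $q_\tau\le5e^{-\ell}$ once round $\ell$ is complete.

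The preparation and the first $\ell$ rounds take at most $t(\ell)L^a$ steps. Here $a$ is an absolute constant and $t(\ell)=2^{o(\ell)}$ does not depend on the instance. Let an iteration be a block of $L^a$ steps, with $a$ large enough that the first block finds the minimum-cost policy.

Choose $C$ with $t(\ell)\le Ce^{\ell/s}$ for all $\ell$, and put $\ell=\lfloor s\ln(k/C)\rfloor$. If $\ell\ge1$, round $\ell$ is complete after $k$ iterations, and $q_\tau(k)\le5e(C/k)^s$. If $\ell<1$, this bound exceeds $1$ and holds trivially. $\square$

**Corollary 1.** *Fix $\gamma$, $\beta$ and $\tau>0$. With probability at least $2/3$, a feasible policy within $\tau$ of the optimum can be found in time*

*(a) $2^{o(|X|)}\mathrm{poly}(L)$, if the number of actions per state is bounded;*

*(b) $|\Pi|^\eta\,\mathrm{poly}(L)$ for any fixed $\eta>0$, if all states have the same number of actions, however large.*

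**Proof.** For (a), take $d$ uniform and run round $\ell=\lceil|X|\ln m\rceil+3$. The new sample equals a given optimal feasible policy $\pi^\circ$ with probability $1/|\Pi|$. The failure probability is therefore at most $5e^{-\ell}|\Pi|<1/3$.

For (b), assume $\tau$ is rational and let $\epsilon'=\tau(1-\gamma)/2$. Let $C_0$ be the number of multiples of $\epsilon'$ in $[0,1/(1-\gamma)]$. If there are fewer than $C_0^{1/\eta}$ actions per state, use (a). Otherwise enumerate the $C_0^{|X|}\le|\Pi|^\eta$ functions $w$ taking these values. For each $w$, minimize the cost over the policies, if any, that use only actions with

$$R(x,a)+\gamma\sum_yP^a_{xy}w(y)\ge w(x)-\epsilon'.$$

Every such policy has value at least $w-\epsilon'/(1-\gamma)$. When $w$ is $V^{\pi^\circ}$ rounded down, $\pi^\circ$ is one of them. The cost minimizer is then feasible and loses at most $2\epsilon'/(1-\gamma)=\tau$. Return the best feasible minimizer. $\square$

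## 5. Limits on the convergence rate

Bahmani et al. (2026) proved that maximizing a sum of two differently discounted rewards over stationary policies is NP-hard, by distinguishing short paths from long ones. Gan and Mandal (2026) used gap 3-SAT to prove inapproximability for stationary policies under subprocess constraints. We combine these ideas for a single constraint, using the quasi-linear PCP theorem (Ben-Sasson & Sudan, 2008; Dinur, 2007).

**Fact 2.** *For an absolute constant $\alpha>0$, a 3-CNF formula with $M_0$ clauses can be transformed in polynomial time into one with $M\le M_0(\log M_0)^{O(1)}$ clauses. If the first is satisfiable, so is the second. Otherwise every assignment violates at least $\alpha M$ clauses of the second.*

**Theorem 3.** *Fix rational $\gamma\ne\beta$, and let*

$$0\le\tau\le\frac{\alpha\gamma^2|\beta-\gamma|}{2(1+\beta)}.$$

*Let $\eta>0$ and let $C\ge1$ be polynomially bounded in $L$. Consider any search algorithm for CMDPs with at most two actions per state.*

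*(a) If $q_\tau(k)\le C\exp(-k^\eta)$ on all instances with uniform $d$, then NP = RP.*

*(b) If $q_\tau(k)\le C\exp(-(\ln k)^{1+\eta})$ on all instances with uniform $d$, then 3-SAT with $M_0$ clauses has a randomized algorithm running in time $2^{O(M_0^{1-\eta'})}$, for some $\eta'>0$.*

*(c) If $q_\tau(k)\le Ck^{-1-\eta}$ on all instances and for all distributions $d$, then NP = RP.*

**Proof.** Put $\lambda=(1+\gamma)/(1+\beta)$ and $\zeta=(\beta-\gamma)/(1+\beta)$. Then $0<|\zeta|<1$ and

$$\gamma^t-\lambda\beta^t=(-1)^t\zeta,\qquad t\in\{0,1\}. \tag{5}$$

Apply Fact 2 to a given formula, and build a CMDP from the result as follows.

- Each clause has a state, and $\delta$ is uniform on these states. The two actions of a clause state lead to two further states, each with two actions. Label these four actions by the literals of the clause, using each literal at least once.
- Each variable has a state $v$ with actions $b\in\{0,1\}$. Action $b$ has reward $b$ and cost $b$, and leads to an absorbing state. The variable also has a delay state $v'$, which leads to $v$.
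- An action labelled by a literal of $v$ leads to $v$ (delay $t=0$) or to $v'$ (delay $t=1$). Choose $t$ so that $(-1)^t\zeta$ equals $|\zeta|$ for a positive literal and $-|\zeta|$ for a negative literal. A negative literal earns reward $\gamma|\zeta|$.

All other rewards and costs are zero. A policy $\phi$ selects a literal in each clause and a truth value for each variable. Let $\mathrm{sat}(\phi)$ be the fraction of clauses whose selected literal is true. The literal is chosen at time $1$, and the variable state is reached at time $2+t$. So (5) gives

$$\gamma^{-2}V^\phi_\delta-\lambda\beta^{-2}J^\phi_\delta=|\zeta|\,\mathrm{sat}(\phi). \tag{6}$$

Every $J^\phi_\delta$ has the form $(i\beta^2+j\beta^3)/M$ with integers $0\le i,j\le M$. Each such budget admits a feasible policy, obtained by setting all variables to $0$. For each of these budgets, run the search for $k$ iterations with uniform samples. Accept if some run ends with $\mathrm{sat}(\pi_k^*)>1-\alpha$. An unsatisfiable formula is never accepted.

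If the formula is satisfiable, take $\pi^\circ$ with $\mathrm{sat}(\pi^\circ)=1$, and consider the run with budget $J^{\pi^\circ}_\delta$. Say that this run *fails* if $V^{\pi_k^*}_\delta<V^{\pi^\circ}_\delta-\tau$. If it does not fail, then feasibility and (6) give $\mathrm{sat}(\pi_k^*)\ge1-\alpha/2$, and we accept. It remains to choose $k$ so that the failure probability is at most $1/2$. Simulating the random draws by fair coins changes this probability only negligibly.

For uniform $d$, the failure probability is at most $|\Pi|q_\tau(k)$, and $\ln(2C|\Pi|)=O(M)$. Thus $k=O(M^{1/\eta})$ suffices in (a), and $\ln k=O(M^{1/(1+\eta)})$ suffices in (b). This proves both, with any $0<\eta'<\eta/(1+\eta)$ in (b).

For (c), let $p=p(L)$, which bounds the number of samples per iteration. Put $k=\lceil(16Cp)^{1/\eta}\rceil$ and $y=1/(4kp)$. Let $d$ return $\pi^\circ$ with probability $y$ and a uniform policy otherwise. Under this $d$, the failure probability is at most $Ck^{-1-\eta}/y\le1/4$. The run under $d$ can be coupled with the run under uniform sampling so that they differ with probability at most $kpy=1/4$. The latter run therefore fails with probability at most $1/2$, and $k$ is polynomial in $L$. $\square$

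The conclusion of (b) contradicts the randomized form of the Satisfiability Hypothesis. Fact 1 does not refute that hypothesis (see MIT Hardness Group et al. (2026)).

## 6. An elementary search

The exponent $1$ can be exceeded without Fact 1, and with no restriction on $\beta$ or on $m=\max_x|A(x)|$. The idea of trading accuracy for a smaller exponent is familiar from MAX-SAT (Hirsch, 2003). The counting argument below is a weighted variant of the Loomis–Whitney projection inequality.

Fix an integer $n\ge2$ and start from a minimum-cost policy. In each iteration, draw $\sigma$ uniformly from $\Pi$. Draw $S\subseteq X$ by including each state independently with probability $1/n$. Find a minimum-cost policy $\phi$ among those that agree with $\sigma$ outside $S$; this is an unconstrained problem. Keep $\phi$ if it is feasible and better than the current policy.

**Theorem 4.** *For uniform $d$ and $\tau=\ln(12n)/(n(1-\gamma)^2)$, this search satisfies*

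$$q_\tau(k)\le2\left(\frac{2em}k\right)^{n/(n-1)}.$$

**Proof.** Let $\nu^\pi(x)=(1-\gamma)\sum_t\gamma^t\Pr^\pi\{X_t=x\}$ and $b=\ln(12n)/n$. Fix a nonempty set $B\subseteq\Pi_f$, and put $y=|B|/|\Pi|$. Call an iteration *successful* if some $\pi\in B$ agrees with $\sigma$ outside $S$ and has $\nu^\pi(S)\le b$. In that case $\phi$ is feasible. Coupling $\phi$ and $\pi$ until the first visit $T$ to $S$ also gives

$$V^\pi_\delta-V^\phi_\delta\le\frac{E\gamma^T}{1-\gamma}\le\frac{\nu^\pi(S)}{(1-\gamma)^2}\le\tau.$$

Order the states. For $\pi\in B$, let $p_x(\pi)$ be the probability that a uniform member of $B$ takes action $\pi(x)$ at $x$, given that it agrees with $\pi$ at all earlier states. Put $\lambda_x(\pi)=|A(x)|p_x(\pi)$. Then $\lambda_x(\pi)\le m$ and $\prod_x\lambda_x(\pi)=1/y$.

For the analysis, generate a policy state by state. Copy $\sigma$ outside $S$ and use these conditional probabilities on $S$, stopping if the prefix has no extension in $B$. Given $S$, this produces $\pi\in B$ with probability $|\Pi|^{-1}\prod_{x\in S}\lambda_x(\pi)$. Hence

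$$\Pr\{\text{success}\}\ge\frac1{|\Pi|}\sum_{\pi\in B}E\Big[1\{\nu^\pi(S)\le b\}\prod_{x\in S}\lambda_x(\pi)\Big]. \tag{7}$$

Fix $\pi\in B$, and let $W=\{x:\nu^\pi(x)>1/n\}$. Since $|W|\le n-1$, the set $S$ avoids $W$ with probability at least $1/e$. Assign the other states independently and uniformly to classes $S_1,\dots,S_n$. Each class has the law of $S$ given $S\cap W=\emptyset$.

From $e^u\le1+(e-1)u$ on $[0,1]$ we get $Ee^{n\nu^\pi(S_i)}\le e^{e-1}<6$. By Markov's inequality and a union bound, all classes satisfy $\nu^\pi(S_i)\le b$ with probability at least $1/2$. For every partition, the arithmetic–geometric mean inequality gives

$$\frac1n\sum_{i=1}^n\prod_{x\in S_i}\lambda_x(\pi)\ge\Big(\prod_{x\notin W}\lambda_x(\pi)\Big)^{1/n}\ge\frac{y^{-1/n}}m.$$

Each expectation in (7) is therefore at least $y^{-1/n}/(2em)$. The success probability is at least $y^{1-1/n}/(2em)$.

List $\Pi_f$ in nonincreasing order of value, and apply this bound with $B$ equal to the first $i$ policies. The $i$th policy beats $\pi_k^*$ by more than $\tau$ with probability at most $\exp(-k(i/|\Pi|)^{1-1/n}/(2em))$. Summing with weights $1/|\Pi|$,

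$$q_\tau(k)\le\int_0^\infty\exp\Big(-\frac{ky^{1-1/n}}{2em}\Big)dy=\Gamma\Big(1+\frac n{n-1}\Big)\Big(\frac{2em}k\Big)^{n/(n-1)}.$$

The gamma factor is at most $\Gamma(3)=2$. $\square$

## 7. Concluding remarks

Consider fixed $\gamma\ne\beta$, boundedly many actions and a small fixed $\tau>0$. With general sampling distributions, the exponent of pure random search is optimal unless NP = RP. With product distributions, every polynomial rate is attainable, but no rate $\exp(-(\ln k)^{1+\eta})$ is attainable under the randomized Satisfiability Hypothesis.

The constants in Theorem 2 are very large, and we make no claim of practical efficiency for it. Both searches solve linear programs along the way, which Chang's iterations avoid. We do not know whether Theorem 2 holds with $\tau=0$, or with constants independent of the discount factors or the number of actions. Theorem 3 does not cover $\gamma=\beta$.

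## References

Alon, N., Gutin, G., & Krivelevich, M. (2004). Algorithms with large domination ratio. *Journal of Algorithms*, 50, 118–131.

Altman, E. (1999). *Constrained Markov decision processes*. Chapman & Hall/CRC.

Bahmani, S., Paul, S., Schewe, S., Tasdighi Kalat, S., & Trivedi, A. (2026). Social welfare under heterogeneous time preferences. arXiv:2605.12251.

Ben-Sasson, E., & Sudan, M. (2008). Short PCPs with polylog query complexity. *SIAM Journal on Computing*, 38, 551–607.

Chang, H. S. (2014). An exact iterative search algorithm for constrained Markov decision processes. *Automatica*, 50, 1531–1534.

Chang, H. S. (2015). Random search for constrained Markov decision processes with multi-policy improvement. *Automatica*, 58, 127–130.

Claude (Anthropic) (2026). A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, October 26, 2026.

Dinur, I. (2007). The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), Article 12.

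Dolgov, D. A., & Durfee, E. H. (2005). Stationary deterministic policies for constrained MDPs with multiple rewards, costs, and discount factors. In *Proceedings of IJCAI* (pp. 1326–1332).

Feinberg, E. A. (2000). Constrained discounted Markov decision processes and Hamiltonian cycles. *Mathematics of Operations Research*, 25, 130–140.

Feinberg, E. A., & Rothblum, U. G. (2012). Splitting randomized stationary policies in total-reward Markov decision processes. *Mathematics of Operations Research*, 37, 129–153.

Gan, J., & Mandal, D. (2026). Subprocess-constrained Markov decision processes. arXiv:2611.21471.

Hirsch, E. A. (2003). Worst-case study of local search for MAX-$k$-SAT. *Discrete Applied Mathematics*, 130, 173–184.

Kearns, M., Mansour, Y., & Ng, A. Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49, 193–208.

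Mazor, N., & Pass, R. (2026). Counting from geographic information retrieval: An elementary refutation of ETH. ECCC Report TR26-347.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in combinatorics* (pp. 148–188). Cambridge University Press.

McMahan, J. (2024). Deterministic policies for constrained reinforcement learning in polynomial time. arXiv:2405.14183.

MIT Hardness Group, Brunner, J., Demaine, E. D., Frei, F., Gomez, T., Hecher, M., Li, J., & Lynch, J. (2026). ETH is dead, long live SH. arXiv:2611.02650.

OpenAI (2026). The Exponential Time Hypothesis is false. Preprint, October 2026, github.com/openai/math.

Stearns, R. E., & Hunt, H. B., III (1990). Power indices and easier hard problems. *Mathematical Systems Theory*, 23, 209–225.
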